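# The Minimal Structure of a High-Order Boltzmann Machine Cannot Be Computed from Its Conditional Independences

Claude

*Autonomous unpublished manuscript*

***Abstract*— The structure of a high-order Boltzmann machine is its hypergraph of connections. Suppose that we know exactly which conditional independences hold in a positive distribution. The minimal structure allowed by this knowledge is the smallest hypergraph that represents every positive distribution with the same independence table. We first show that the intersection hypergraph of the $N!$ Bayesian networks can have $2^N/N^3$ connections when $N^5$ suffice, even for binary units. Our main result is that, for variables with arbitrary finite numbers of states, no algorithm computes the minimal hypergraph from the complete table. It is undecidable whether this hypergraph consists only of the vertices and edges of the Markov network or of all its complete sets. Consequently every correct procedure keeps exponentially many connections on some tables for which connections of order two suffice.**

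***Index Terms*— Bayesian networks, Boltzmann machines, conditional independence, log-linear models, Markov networks, undecidability.**

## I. Introduction

A high-order Boltzmann machine (HOBM) [1], [14] writes the logarithm of a positive probability function as a sum of terms, one for each connection. A connection is a set of variables. In statistics the same object is called a hierarchical log-linear model [4]. The hypergraph of connections must be chosen before the weights are learned, and it fixes the size of the model.

Albizuri, d'Anjou, Graña, and Larrañaga [2] asked how small this hypergraph can be made when an expert supplies the conditional independences of the distribution. The Hammersley–Clifford theorem [8] allows us to keep only the complete sets of the Markov network. They improved on this by intersecting the hypergraphs of the Bayesian networks of all orderings, and they showed that the edges of the Markov network always survive. The intersection is the smallest hypergraph that they consider, and they call it minimal.

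We study the underlying question without restricting the method. The expert gives the complete *table* of the distribution, which says of each independence statement whether it is true or false. A connection can be removed exactly when no positive distribution with this table needs it. The remaining connections form the *minimal hypergraph*.

We prove that the intersection hypergraph can be exponentially larger than the minimal one, already for binary units. We then prove that, when the variables may have any finite number of states, every correct algorithm has the same defect. One cannot even decide from the table whether any connection of order greater than two is needed. The unbounded number of states is necessary for this conclusion, since with fixed numbers of states the problem can be decided in the theory of the real numbers, as in [12].

The closest earlier results are those of Li [9], [10] and of Kühne and Yashfe [7]. They prove that it is undecidable whether a list of independences implies another independence. That difficulty disappears when the table is complete, because all the implied independences are part of the input. With an independence oracle, finding a Bayesian network with few parameters is NP-hard [3], but it is decidable. Here we construct tables that can be written down in full, and whose consequences for factorization are nevertheless undecidable.

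Like [7] and [9], we start from a word problem. Their constructions rest on functional dependences, which positivity excludes, and we use products of transition matrices instead. The encoding of a machine by rewriting rules goes back to Post [13], and the passage to a finite quotient is in the spirit of [6]. The outcome of the computation is hidden in an independence that holds only after the distribution is reweighted. Constraints of that kind are familiar from causal models with hidden variables [16].

Section II defines the minimal hypergraph, and Section III compares it with the intersection hypergraph. Section IV encodes a Turing machine in a directed graph, and Section V turns this graph into a table. Section VI contains the main theorem and Section VII the conclusions. Two constructions of distributions are given in the appendixes.

## II. Hypergraphs and Independence Tables

Let $\mathbf U$ be a set of $N$ variables, each with finitely many states. A variable with one state is *constant*. We use the same letter for a variable and its value, and we write unions by juxtaposition. All distributions are strictly positive.

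A *hypergraph* $L$ is a family of nonempty subsets of $\mathbf U$ that is closed under taking nonempty subsets. Its members are *connections*, and the *order* of a connection is its cardinality. The HOBM with hypergraph $L$ represents the distributions

$$P(\mathbf u)=\frac1Z\exp\sum_{\lambda\in L}w_\lambda(\mathbf u_\lambda).$$

For binary units each term can be taken to be a weight times the product of the units in $\lambda$, as in [2].

A *$\lambda$-difference* of a function is obtained by choosing two values for each variable of $\lambda$ and taking the difference in each of these variables in turn. The function is *free of $\lambda$* if all its $\lambda$-differences vanish identically. This holds if the function does not depend on some variable of $\lambda$, and it is preserved by linear combinations.

Let $L(P)$ consist of the nonempty sets of which $\ln P$ is not free. Möbius inversion [8] writes $\ln P$ as a constant plus one $\lambda$-difference for each $\lambda$. Hence $L(P)$ is the smallest hypergraph that represents $P$. We call $P$ *pairwise* if $L(P)$ has no connection of order greater than two.

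A *statement* has the form $i\perp\!\!\!\perp j\mid\mathbf K$, with distinct *ends* $i,j\notin\mathbf K$. An independence $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ is equivalent to the set of its *parts*, the statements with $i\in\mathbf X$, $j\in\mathbf Y$, and $\mathbf Z\subseteq\mathbf K\subseteq\mathbf{XYZ}-\{i,j\}$ [11]. The *table* $I(P)$ is the set of statements true in $P$. A *model* of a set $\Sigma$ of statements is a distribution $P$ with $\Sigma\subseteq I(P)$.

The *minimal hypergraph* of a table $I$ is

$$L_{\min}(I)=\bigcup_{Q:\ I(Q)=I}L(Q).\tag{1}$$

In the Markov network $G$ of $I$, the variables $i$ and $j$ are adjacent unless they are independent given all the others. Equivalently, they are adjacent when $\{i,j\}\in L(P)$. Let $L_G$ be the hypergraph of complete sets of $G$, and let $L_G^{(2)}$ consist of its vertices and edges. Let $L_\cap$ be the intersection, over all orderings, of the hypergraphs generated by the families (a variable and its parents) of the Bayesian network. The bounds of [2] then read

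$$L_G^{(2)}\subseteq L_{\min}(I)\subseteq L_\cap\subseteq L_G.\tag{2}$$

We will use a standard product construction [5], [15]. In $P\otimes Q$ each variable is a pair. The first components follow $P$ and the second components independently follow $Q$.

*Lemma 1:* $I(P\otimes Q)=I(P)\cap I(Q)$ and $L(P\otimes Q)=L(P)\cup L(Q)$.

*Proof:* A statement is the identity $P(ij\mathbf K)P(\mathbf K)=P(i\mathbf K)P(j\mathbf K)$. If it holds for both factors, it holds for the product. Conversely, summing the identity for the product over the second components of $i$ and $j$ gives the identity for $P$, and likewise for $Q$.

A $\lambda$-difference of $\ln(P\otimes Q)$ is the sum of one of $\ln P$ and one of $\ln Q$. Either summand can be made zero by choosing equal values for the corresponding components. $\square$

It follows that the union in (1) may be taken over all models of $I$. It also follows that *a set $\Sigma$ is a table if every statement outside $\Sigma$ fails in some model of $\Sigma$*, since we can take the product of these finitely many models.

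## III. The Intersection Hypergraph Is Not Minimal

*Theorem 2:* For infinitely many $N$ there is a positive distribution of $N$ binary units whose table satisfies $|L_\cap|\ge 2^N/N^3$ and $|L_{\min}|\le N^5$.

*Proof:* Let $m\ge2$ and $n=2^m$. Take $n$ data units $x_s=\pm1$, indexed by $s\in\{0,1\}^m$, and $2m$ address units that spell a pair $(s,t)$ of indexes. These units form a set $\mathbf Z$, and they are independent and uniform. Add output units $y_1,\dots,y_m$, independent given $\mathbf Z$. If $s_r\ne t_r$, then $y_r=x_sx_t$ with probability $0.9$. Otherwise $y_r$ is uniform. Thus $N=n+3m$ and, with $\beta=\ln3$,

$$\ln P=\text{const}+\sum_{r:\ s_r\ne t_r}(\beta y_rx_sx_t-\ln\cosh\beta).$$

This formula shows that $x_s$ is adjacent in the Markov network to all other data units and to all outputs. It is also adjacent to every address unit: $\ln P$ does not depend on $x_s$ at the address $(s,s)$, but it does after any one address unit is changed.

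In any ordering, the parents of the last unit are its neighbors in the Markov network. Its family therefore contains all the data units. Counting also the other singletons, we get $|L_\cap|\ge2^n=2^N/n^3$.

Now let $Q$ have the same table. The outputs are independent given $\mathbf Z$, so

$$Q=Q(\mathbf Z)^{1-m}\prod_{r=1}^mQ(\mathbf Z,y_r).$$

The factor $Q(\mathbf Z)$ is a product of one-variable functions. If $s\neq t$ and $s_r=t_r$, the table says that $x_s$ and $x_t$ are independent given $y_r$ and the rest of $\mathbf Z$. Among any three indexes, two agree in coordinate $r$. Hence the logarithm of each factor is free of every triple of data units.

A connection of $Q$ thus contains at most two data units and at most one output. There are at most $n^2\cdot2^{2m}(m+1)\le N^5$ such sets. $\square$

This example suggests adding identities between marginals, such as the product formulas of [15], to the method of [2]. We will see that no addition is sufficient.

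## IV. A Directed Graph from a Turing Machine

Let $T$ be a deterministic Turing machine that starts in state $q_0$ on a blank one-way tape. It stops if no instruction applies or if it tries to leave the tape. We call $T$ *bounded* if it visits only finitely many cells.

The set of unbounded machines is not recursively enumerable. Indeed, a machine that simulates another one, marking a new cell after each step, is unbounded exactly when the other does not halt.

### A. Rewriting Rules

Our letters are the tape symbols (with blank $\sqcup$), the states of $T$, an extra state $e$, and two markers $\vdash$ and $\dashv$. In the following rules, $q,q'$ are states of $T$ and $\tau$ is any tape symbol:

1. $q\gamma\to\gamma'q'$, for each instruction $(q,\gamma)\mapsto(q',\gamma',\text{right})$;
2. $\tau q\gamma\to q'\tau\gamma'$, for each instruction $(q,\gamma)\mapsto(q',\gamma',\text{left})$;
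3. $q{\dashv}\to e{\sqcup}{\dashv}$;
4. $\tau e\to e{\sqcup}$;
5. ${\vdash}e\to{\vdash}q_0$.

No right side is also a left side. We write $u\sim v$ if $u$ can be changed into $v$ by applying rules to subwords in either direction.

A *fragment* is a word, possibly empty, with at most one state letter, in which $\vdash$ can only be first and $\dashv$ can only be last. Words equivalent to a fragment are fragments. At most one forward step is possible from a fragment, so it has a well-defined forward *orbit*. Let $\omega={\vdash}q_0{\dashv}$.

*Lemma 3:* If $T$ is unbounded, the orbit of $\omega$ contains arbitrarily long words. If $T$ is bounded, the equivalence class of $\omega$ is finite. In both cases, every fragment that lacks one of the markers has a finite class.

*Proof:* Forward steps are deterministic, so two fragments are equivalent exactly when their orbits meet. No step shortens a word. Therefore a fragment has a finite class whenever the lengths in its orbit are bounded.

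From ${\vdash}q_0{\sqcup}^n{\dashv}$, rules 1 and 2 simulate $T$ on $n$ cells. If the head reaches cell $n+1$, rules 3–5 produce ${\vdash}q_0{\sqcup}^{n+1}{\dashv}$. This proves the first two claims.

Only rule 3 lengthens a word. It needs $\dashv$, and it produces the state $e$, which cannot change without $\vdash$. So it is used at most once in the orbit of a fragment that lacks a marker. $\square$

### B. Walks and Shortcuts

We start with six vertices called *posts*: $a$, $c$, and $o_0,\dots,o_3$, with indexes modulo four. The marker $\vdash$ leads from $a$ to $o_0$, and the marker $\dashv$ leads from any $o_p$ to $c$. Every other letter leads from $o_p$ to $o_{p+1}$. We write $o=o_1$.

A *piece* is a fragment of length one, two, or three that lacks a marker, together with a post from which it can start. The posts visited by a piece are distinct. From a common starting post, the two sides of a rule are pieces with the same final post. We add a vertex $[u]$ for each piece, leaving its starting post implicit, and two more vertices $x,y$. Let $\mathbf V_0$ be the set of all these vertices.

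The arcs are labeled by words, with $\varnothing$ denoting the empty word.

- For a piece $u$ from $s$ to $t$, there are arcs $s\xrightarrow{u}[u]\xrightarrow{\varnothing}t$.
- If moreover $u=v\ell$, where $v$ is nonempty and ends at $r$ and $\ell$ is a letter, there are arcs $[v]\xrightarrow{\ell}[u]$, $r\xrightarrow{\ell}[u]$, and $[\ell]\xrightarrow{\varnothing}[u]$.
- For a rule $u\to u'$ and each starting post, there is an arc $[u]\xrightarrow{\varnothing}[u']$.
- There are arcs from $a$ to $x,y,o$ labeled ${\vdash}q_0$, from $x,o$ to $y$ labeled $\varnothing$, and from $x,y,o$ to $c$ labeled $\dashv$.

Two vertices are joined by at most one arc, and $a,c$ are not joined. Every label is a fragment that lacks a marker.

The arcs with empty label form no cycle. Between pieces they go from a single letter to a longer piece or from a left side to a right side. All the others lead to a post or to $y$, from which no such arc returns to a piece.

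We distinguish the following triples, called *shortcuts*. For each $u=v\ell$ as above they are

$$([\ell],[u],t),\quad(r,[\ell],[u]),\quad([v],r,[u]),\quad(s,[v],[u]).\tag{3}$$

For each rule $u\to u'$ leading from $s$ to $t$ they are

$$([u],[u'],t),\quad(s,[u],[u']).\tag{4}$$

The remaining ones are

$$(a,x,y),\ (x,y,c),\ (a,o,y),\ (o,y,c),\ (a,[{\vdash}q_0],o),\ (o,[{\dashv}],c).\tag{5}$$

Each shortcut $(i,j,l)$ has arcs $i\to j\to l$ and $i\to l$. The label of the last arc is equivalent to the concatenation of the other two labels. Two directed walks are *equivalent* if one is obtained from the other by exchanges $ijl\leftrightarrow il$ along shortcuts.

*Lemma 4:* If $T$ is unbounded, the walk $axyc$ is equivalent to arbitrarily long walks.

*Proof:* The *spelling* of a word is the walk that alternates between its posts and the vertices of its single letters. The four shortcuts (3), in that order, transform $s[v]r[\ell]t$ into $s[u]t$. By induction, the spelling of any piece $u$ is equivalent to $s[u]t$.

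The shortcuts (4) transform $s[u]t$ into $s[u']t$. So all words in the orbit of $\omega$ have equivalent spellings. By (5), the walks

$$axyc,\qquad ayc,\qquad aoyc,\qquad aoc,\qquad a[{\vdash}q_0]o[{\dashv}]c$$

are equivalent, and the last is equivalent to the spelling of $\omega$. Now apply Lemma 3. $\square$

## V. An Independence Table from the Directed Graph

Fix $k\ge1$. We regard the vertices in $\mathbf V_0$ as variables, add variables $\mathbf B=\{b_1,\dots,b_k\}$, and put $\Lambda=ac\mathbf B$.

We build three sets of statements $\Sigma_1\subseteq\Sigma_2\subseteq\Sigma_3$. The first makes a factorization of the marginal on $\Lambda$ depend on the behavior of $T$. The second makes the factors pairwise. The third transfers the result from the marginal to the joint distribution. Finally we show that $\Sigma_3$ is a complete table, whatever $T$ does.

### A. A Hidden Factorization

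Let $\Sigma_1$ consist of the parts of the following independences:

$$i\perp\!\!\!\perp l\mid j\mathbf B\quad\text{for every shortcut }(i,j,l),\tag{6}$$

$$a\perp\!\!\!\perp y\mathbf B\mid x,\quad a\perp\!\!\!\perp y\mathbf B\mid xc,\quad c\perp\!\!\!\perp x\mathbf B\mid y,\quad c\perp\!\!\!\perp x\mathbf B\mid ya,\tag{7}$$

$$c\perp\!\!\!\perp o\mathbf B\mid y.\tag{8}$$

*Proposition 5:* If $T$ is unbounded, every model $P$ of $\Sigma_1$ satisfies

$$P(\Lambda)=H(a,c)\,\frac{P(a\mathbf B)\,P(c\mathbf B)}{P(\mathbf B)}\tag{9}$$

for some function $H$. If $T$ is bounded, $\Sigma_1$ has a model whose marginals on $a\mathbf B$ and $c\mathbf B$ are uniform and whose marginal on $\Lambda$ has the connection $\Lambda$.

*Proof:* The second claim is proved in Appendix A. For the first, (7) gives

$$P(a,c\mid x,y,\mathbf B)=P(a\mid x)P(c\mid y,a)=P(c\mid y)P(a\mid x,c).$$

Divide by $P(a\mid x)P(c\mid y)$. The first product shows that the quotient does not depend on $x$ or $\mathbf B$, and the second that it does not depend on $y$. Call it $H(a,c)$.

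Fix a value of $\mathbf B$, and let $\Pi_{ij}$ be the stochastic matrix with entries $P(j\mid i,\mathbf B)$. Since $P(a\mid x)=P(a\mid x,\mathbf B)$ and $P(c\mid y)=P(c\mid y,\mathbf B)$, summing over $x,y$ gives

$$P(\Lambda)=H(a,c)\,P(a\mathbf B)\,(\Pi_{ax}\Pi_{xy}\Pi_{yc})(a,c).\tag{10}$$

By (6), $\Pi_{il}=\Pi_{ij}\Pi_{jl}$ for each shortcut. Equivalent walks therefore have equal matrix products. By Lemma 4, the product in (10) equals products of arbitrarily many of the $\Pi_{ij}$.

All entries of these finitely many matrices are at least some $\delta>0$. Each matrix thus multiplies the $\ell_1$ distance between two probability vectors by at most $1-\delta$. Hence all rows of the product in (10) are equal. The product maps $P(a\mid\mathbf B)$ to $P(c\mid\mathbf B)$, so the common row is $P(c\mid\mathbf B)$. This proves (9). $\square$

Equation (9) says that $a$ and $c$ become independent given $\mathbf B$ after division by $H$. They need not be independent in $P$ itself, which is why the table can remain silent about $T$.

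### B. Making the Factors Pairwise

Consider each of the sets $\mathbf S=\mathbf B,\ a\mathbf B,\ c\mathbf B$, ordered with $a$ or $c$ first and then $b_1,\dots,b_k$. For each $j\in\mathbf S$ that is neither first nor last, let $\mathbf S^-$ and $\mathbf S^+$ be the variables before and after $j$. Add a new variable $m=m_{\mathbf S,j}$, called a *mediator*, and the independences

$$\mathbf S^-\perp\!\!\!\perp\mathbf S^+\mid jm,\qquad m\perp\!\!\!\perp j\mid\mathbf S^-\mathbf S^+.\tag{11}$$

Let $\Sigma_2$ consist of $\Sigma_1$ and the parts of all the independences (11). There are at most $3k-3$ mediators.

To extend distributions we use the channel $\nu(z,z')$ that keeps a value with probability $1-\epsilon$ and otherwise redraws it uniformly.

*Lemma 6:* Let $F(z_1,\dots,z_n)$ be a positive function. For all small $\epsilon>0$ there is a unique $F'$ with

$$F(\mathbf z)=\sum_{\mathbf z'}F'(\mathbf z')\prod_i\nu(z_i,z_i'),$$

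and $F'$ is positive. In particular, $F=\sum_h\prod_i\psi_i(z_i,h)$ for a finite variable $h$ and positive functions $\psi_i$.

*Proof:* The product channel tends to the identity matrix as $\epsilon\to0$, and so does its inverse. For the last claim take $h=\mathbf z'$. $\square$

*Proposition 7:* A model of $\Sigma_1$ extends to a model of $\Sigma_2$ if and only if its marginals on $\mathbf B$, $a\mathbf B$, and $c\mathbf B$ are pairwise.

*Proof:* If (11) holds, then for any fixed value of $m$,

$$P(\mathbf S)=\frac{P(\mathbf S^-,j,m)\,P(\mathbf S^+\mid j,m)}{P(m\mid\mathbf S^-,\mathbf S^+)}.$$

So $\ln P(\mathbf S)$ is free of every triple whose middle element is $j$. As $j$ varies, this covers all triples of $\mathbf S$.

Conversely, a pairwise marginal has the form $F_1(\mathbf S^-,j)F_2(j,\mathbf S^+)F_3(\mathbf S^-,\mathbf S^+)$. Use Lemma 6 to write $F_3=\sum_m\phi(\mathbf S^-,m)\psi(\mathbf S^+,m)$, and draw $m$ with conditional probability $\phi\psi/F_3$. Then $P(\mathbf S,m)=F_1F_2\phi\psi$ satisfies (11). Do this for each mediator. $\square$

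### C. From the Marginal to the Joint Distribution

Let $\mathbf V$ be the set of all variables introduced so far, and let $\mathbf R=\mathbf V-\Lambda$. Add a variable $i'$ for each $i\in\Lambda$, forming a set $\Lambda'$, and one more variable $h$.

Let $G'$ be the graph on $\Lambda\Lambda'$ in which $\Lambda$ is complete and each $i'$ is joined only to $i$. Let $G$ be the graph on all the variables obtained from $G'$ by joining $h$ to every member of $\Lambda'\mathbf R$. We define $\Sigma_3$ as the union of $\Sigma_2$, the separation statements of $G$, and the separation statements of $G'$. The latter involve only variables of $\Lambda\Lambda'$.

*Proposition 8:* Every model of $\Sigma_2$ extends to a model of $\Sigma_3$. In every model $Q$ of $\Sigma_3$, the connections of order greater than two are exactly those of the marginal $Q(\Lambda)$.

*Proof:* Let $P$ be a model of $\Sigma_2$. Apply Lemma 6 to $P(\mathbf R\mid\Lambda)$ for each value of $\mathbf R$, with a common $\epsilon$:

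$$P(\mathbf R\mid\Lambda)=\sum_{\Lambda'}F'(\mathbf R,\Lambda')\prod_{i\in\Lambda}\nu(i,i').$$

By uniqueness, $\sum_{\mathbf R}F'=1$. A second application gives $F'=\sum_h\prod_z\psi_z(z,h)$. The distribution

$$P(\Lambda)\prod_{i\in\Lambda}\nu(i,i')\prod_{z\in\Lambda'\mathbf R}\psi_z(z,h)\tag{12}$$

extends $P$ and factorizes according to $G$. Its marginal on $\Lambda\Lambda'$ factorizes according to $G'$. So it is a model of $\Sigma_3$.

In any model $Q$, each connection is complete in $G$, so a connection of order greater than two lies in $\Lambda$. The separations give

$$Q=Q(\Lambda)\prod_{i\in\Lambda}Q(i'\mid i)\;Q(\mathbf R,h\mid\Lambda').$$

Every factor except the first depends on at most one variable of $\Lambda$, and the claim follows. $\square$

*Proposition 9:* For every $T$ and $k$, the set $\Sigma_3$ is the table of a positive distribution, and its Markov network is $G$.

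The proof is given in Appendix B.

## VI. Noncomputability of the Minimal Hypergraph

We can now show that the two extremes in (2) cannot be told apart.

*Theorem 10:* From a Turing machine $T$ and an integer $k\ge1$ one can compute the complete table $I$ of a positive distribution on $N\le n_T+5k$ variables, where $n_T$ depends only on $T$. Its Markov network $G$ has one maximal clique of $k+2$ vertices and no other with more than two. Moreover:

1. if $T$ is unbounded, then $L_{\min}(I)=L_G^{(2)}$;
2. if $T$ is bounded, then $L_{\min}(I)=L_G$.

*Proof:* Take $I=\Sigma_3$, which is explicit and is a table by Proposition 9. With $n_T=|\mathbf V_0|$, the number of variables is at most $n_T+k+(3k-3)+(k+2)+1$.

Suppose that $T$ is unbounded, and let $Q$ be a model of $I$. By Proposition 7, the three marginals on the right side of (9) are pairwise. Hence $Q(\Lambda)$ is pairwise, and so is $Q$ by Proposition 8.

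Suppose that $T$ is bounded. The model given by Proposition 5 extends, by Propositions 7 and 8, to a model of $I$ that has the connection $\Lambda$. By Lemma 1, $\Lambda\in L_{\min}(I)$. Every complete set of $G$ is a vertex, an edge, or a subset of $\Lambda$, so $L_{\min}(I)=L_G$. $\square$

Taking $k=1$ gives the first corollary.

*Corollary 11:* No algorithm decides, from the complete table of a positive distribution, whether all positive distributions with that table are pairwise. This remains true when the Markov network has exactly one triangle.

A *structure procedure* is an algorithm that, given any table $I$, returns a hypergraph representing every positive distribution with table $I$. The constructions in [2] are structure procedures. We place no limit on the running time.

*Corollary 12:* For every structure procedure there is a constant $C$ with the following property. For every $k\ge1$ there is a table on at most $5k+C$ variables whose minimal hypergraph has only connections of order one and two, but on which the procedure keeps all of $L_G$. In particular, it keeps at least $2^{k+2}-1$ connections.

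*Proof:* Consider the machines $T$ for which, for some $k$, the procedure omits a member of $L_G$ on the table of Theorem 10. This set is recursively enumerable. By the second part of the theorem it contains only unbounded machines.

The unbounded machines are not recursively enumerable, so some unbounded $T$ lies outside the set. Take its tables and $C=n_T$. $\square$

## VII. Conclusion

The conditional independences of a positive distribution determine a minimal structure for the HOBM, but they do not allow us to compute it. The intersection of all Bayesian networks can exceed that structure exponentially. For variables with arbitrary finite numbers of states, so can the output of any other correct procedure. The boundary lies between orders two and three: the connections of order two are read directly from the table, while the need for a single connection of order three is undecidable.

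When the numbers of states are fixed, the conditions $I(Q)=I$ and $\lambda\in L(Q)$ are Boolean combinations of polynomial equations, and Tarski's decision procedure applies. Corollary 11 therefore also shows that no computable function of $N$ bounds the number of states needed to exhibit a necessary connection. The complexity of finding the minimal hypergraph for binary units remains open.

## Appendix A: Distributions from Finite Classes

In the appendixes, a *sign* takes the values $\pm1$, and densities are relative to the uniform distribution. The *cells* are the shortcuts and the quadruple $(a,x,y,c)$.

*Lemma 13:* Let $w$ be a fragment with a finite class. There is a distribution $Q_w$ on $\mathbf V_0$, each variable being a vector of signs, with these properties.

1. Each cell is a Markov chain in its listed order.
2. For each arc $i\to j$, the pair $(i,j)$ has density $g_{ij}=1+i^{\top}W_{ij}j$, and $W_{ij}\ne0$ if the label is $w$.
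3. The pair $(a,c)$ has density $1+a^{\top}Wc$, and $W\ne0$ if $w=\omega$.

*Proof:* Write $\bar p$ for the equivalence class of a word $p$. Let $\Omega$ be the set of classes $\bar p$ such that $pv\sim w$ for some $v$. It is finite, because $p$ must be a prefix of a word equivalent to $w$.

For each word $u$ define a matrix on $\Omega$ by $M_u(\bar p,\bar p')=1$ if $pu\sim p'$, and $0$ otherwise. If $\overline{puv}\in\Omega$, then $\overline{pu}\in\Omega$. Hence $M_{uv}=M_uM_v$. Equivalent words have the same matrix, and $M_w(\bar\varnothing,\bar w)=1$. If $u$ is nonempty, $M_u$ has zero diagonal, since $pu\sim p$ and $pv\sim w$ would give $pu^nv\sim w$ for all $n$.

On $\mathbf V_0\times\Omega$, draw an arrow from $(i,\alpha)$ to $(j,\beta)$ when there is an arc $i\xrightarrow{u}j$ with $M_u(\alpha,\beta)=1$. A cycle of these arrows would give a nonzero diagonal entry for its concatenated label. That label would have to be empty, but arcs with empty label form no cycle. So there is an integer function $\eta$ that increases strictly along the arrows.

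Put $D_i=\operatorname{diag}(\epsilon^{\eta(i,\alpha)})_{\alpha\in\Omega}$, and for each arc $i\xrightarrow{u}j$ put

$$W_{ij}=D_i^{-1}M_uD_j.$$

For $0<\epsilon<1$, all entries lie in $[0,\epsilon]$. On every shortcut we have $W_{il}=W_{ij}W_{jl}$.

Let each variable range over $\{\pm1\}^\Omega$. Under the uniform distribution a variable has mean zero and identity covariance. Thus the average of $g_{ij}g_{jl}$ over $j$ is $1+i^\top W_{ij}W_{jl}l$.

Assign the density $g_{ij}g_{jl}$ to each shortcut and $g_{ax}g_{xy}g_{yc}$ to the quadruple. These are Markov chains with uniform one-variable marginals, and their marginal on any arc $i\to j$ is $g_{ij}$. Two different cells meet in at most the ends of an arc, except that the quadruple contains $(a,x,y)$ and $(x,y,c)$, on which it has the assigned marginals. The densities therefore agree on all intersections.

Expand each density in products of signs. A product whose variables lie in several cells has the same coefficient in all of them. Define the density of $Q_w$ by giving each product that lies in a cell this coefficient, and all other products coefficient zero.

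The constant term is one and the other coefficients are $O(\epsilon)$, so the density is positive for small $\epsilon$. Its marginal on each cell is the assigned one. Finally, $W=W_{ax}W_{xy}W_{yc}=D_a^{-1}M_\omega D_c$. $\square$

We now prove the second claim of Proposition 5.

*Proof:* If $T$ is bounded, $Q_\omega$ exists by Lemma 3. Draw $\mathbf V_0$ from $Q_\omega$ and, independently, uniform signs $b_1,\dots,b_k$. Then multiply both vectors $a$ and $x$ by $\chi=b_1\cdots b_k$.

Given $\mathbf B$ this only renames states, so (6) holds. The chain $(o,y,c)$ is independent of $\mathbf B$, so (8) holds. The density of $axyc\mathbf B$ is

$$g_{ax}(a,x)\,g_{xy}(\chi x,y)\,g_{yc}(y,c),$$

which gives (7).

The marginal on $\Lambda$ has density $1+\chi a^\top Wc$, so the marginals on $a\mathbf B$ and $c\mathbf B$ are uniform. Choose values $a,c$ with $\theta=a^\top Wc\ne0$. With the values $\pm a$, $\pm c$, and $b_i=\pm1$, the $\Lambda$-difference of the logarithm is

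$$2^{k+1}\ln\frac{1+\theta}{1-\theta}\ne0.\qquad\square$$

## Appendix B: Completeness of the Table

We prove Proposition 9. By Lemma 1 it suffices to refute each statement outside $\Sigma_3$ by a model of $\Sigma_3$. We treat $\Sigma_1$, $\Sigma_2$, and $\Sigma_3$ in turn.

Two simple kinds of distribution will be used. In both, the variables not mentioned are constant.

- The *parity* on a set consists of signs with density $1+\frac12\prod i$. It refutes every statement whose variables are exactly that set. It satisfies every statement that omits a member of the set.
- A *chain* on a list of distinct variables starts with a uniform sign, and each later sign is a *noisy copy* of the preceding one. This means that it agrees with it with some probability in $(\frac12,1)$.

Two variables are independent exactly when their joint probability matrix has rank one. In a positive Markov chain, conditioning on variables that do not lie between $i$ and $j$ only rescales the rows and columns of this matrix. Hence:

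> $(*)$ In a positive Markov chain, $i\perp\!\!\!\perp j\mid\mathbf K$ holds if and only if a member of $\mathbf K$ lies between $i$ and $j$, or $i\perp\!\!\!\perp j$.

In a chain of signs, any two members are dependent.

### A. The Set $\Sigma_1$

We refute each statement $\sigma=(i\perp\!\!\!\perp j\mid\mathbf K)$ on $\mathbf V_0\mathbf B$ that is not in $\Sigma_1$. A *scope* is the union of a cell and $\mathbf B$. Every statement of $\Sigma_1$ lies in a scope, so if $\sigma$ lies in no scope, the parity on its variables is a refuting model. Assume from now on that $\sigma$ lies in a scope.

No statement of $\Sigma_1$ has the ends $\{a,c\}$, $\{a,x\}$, or $\{c,y\}$. If $\sigma$ has one of these pairs as its ends, the chain $(i,j)$ is a refuting model. Assume that it does not.

If $a$ is an end, then $x\notin\mathbf K$. Otherwise $\sigma$ would lie in $axyc\mathbf B$ and be a part of (7). Likewise, if $c$ is an end, then $y\notin\mathbf K$. Otherwise $\sigma$ would lie in $axyc\mathbf B$ or $oyc\mathbf B$ and be a part of (7) or (8).

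Call a list *admissible* if:

- $a$, when present, is at an extremity and next to $x$;
- $c$, when present, is at an extremity and next to $y$;
- no other two members of $\mathbf V_0$ are consecutive.

A chain on an admissible list is a model of $\Sigma_1$. Indeed, $\mathbf B$ separates the ends of each statement (6), $x$ separates $a$ from the rest, and $y$ separates $c$ from the rest. To *complete* a list means to insert $x$ next to $a$, or $y$ next to $c$, on the inner side.

Three cases remain.

1. *An end lies in $\mathbf B$.* The completion of $(i,j)$ is admissible, and its chain refutes $\sigma$ by $(*)$.
2. *Both ends lie in $\mathbf V_0$, and some $b\in\mathbf B$ is not in $\mathbf K$.* Use the completion of $(i,b,j)$ in the same way.
3. *Both ends lie in $\mathbf V_0$, and $\mathbf B\subseteq\mathbf K$.* The ends belong to a cell and are not $\{a,c\}$, so they are joined by an arc. Its label $w$ has a finite class by Lemma 3. With $\mathbf B$ constant, $Q_w$ is a model of $\Sigma_1$ in which $i$ and $j$ are dependent. No member of $\mathbf K$ lies between them in the cell, since otherwise $\sigma$ would belong to (6) or (7). By $(*)$, $\sigma$ fails.

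In all the models used here, the marginals on $\mathbf B$, $a\mathbf B$, and $c\mathbf B$ are product distributions or Markov chains. They are therefore pairwise, and all these models extend to models of $\Sigma_2$.

### B. The Set $\Sigma_2$

It remains to refute the statements $\sigma\notin\Sigma_2$ on $\mathbf V$ that involve a mediator $m=m_{\mathbf S,j}$. If $\sigma$ also involves a variable outside $\mathbf Sm$, the parity on its variables is a refuting model.

Otherwise we choose a list as follows.

- If the ends are $i\in\mathbf S^-$ and $l\in\mathbf S^+$, then $m\in\mathbf K$, and so $j\notin\mathbf K$. Take $(i,j,l)$.
- If the ends are $m$ and $j$, then some $i\in\mathbf S^-\mathbf S^+$ is not in $\mathbf K$. Take $(m,i,j)$.
- In all other cases take the list of the two ends.

A chain on this list satisfies (11) and refutes $\sigma$. To realize it inside a model, delete $m$ from the list and complete what remains. The result is admissible, because $j\in\mathbf B$, and its chain is a model of $\Sigma_1$.

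Let $m$ be a noisy copy of its neighbor in the original list, or constant if it was absent. Add the other mediators as in Proposition 7. This gives a refuting model of $\Sigma_2$.

### C. The Set $\Sigma_3$

Statements within $\mathbf V$ are handled by extending the preceding models with Proposition 8. Let $\sigma=(i\perp\!\!\!\perp j\mid\mathbf K)\notin\Sigma_3$ involve $h$ or a member of $\Lambda'$.

For distinct $s,t\in\Lambda$ there is a model of $\Sigma_2$ whose marginal on $\Lambda$ is a chain $(s,t)$. It comes from one of the lists $(a,c)$, $(a,x,b)$, $(c,y,b)$, or a list of two members of $\mathbf B$. Let $E_{st}$ be its extension (12). This distribution is a chain $(s',s,t,t')$ multiplied by $\prod_z\psi_z(z,h)$, and the other variables of $\Lambda\Lambda'$ are constant.

*Case 1: $\sigma$ lies in $\Lambda\Lambda'$, or $h\in\mathbf K$.* Since $\sigma\notin\Sigma_3$, its ends are joined by a path in $G'$ that avoids $\mathbf K$. A shortest such path is a subpath of some $(s',s,t,t')$. In $E_{st}$ these four signs form a Markov chain with nonsingular transition matrices. This remains true given $h$, and given $h$ they are independent of $\mathbf R$. By $(*)$, $\sigma$ fails.

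Outside Case 1, either $h$ is an end, which we take to be $j$, or $h$ does not occur in $\sigma$. When $h$ does not occur, $\sigma$ involves some $p\in\Lambda'$ and some $r\in\mathbf R$. Define the *port* of a variable $s\in\Lambda$ to be $s'$, and the port of any other variable to be itself.

*Case 2: Case 1 does not apply, and neither end has its port in $\mathbf K$.* If the ends are $s,s'$, use the chain $(s,s')$. If $j=h$, use the chain $(i,i',h)$ when $i\in\Lambda$, and $(i,h)$ otherwise. These are refuting models of $\Sigma_3$.

In the remaining situation, take four signs with density $1+\frac12\xi\zeta\alpha\beta$. Give $\xi$ and $\zeta$ to the ports of $i$ and $j$, give $\alpha$ to $p$, and give $\beta$ to $r$. A variable may receive more than one sign. If $i\in\Lambda$, let it be a noisy copy of $\xi$, and if $j\in\Lambda$, let it be a noisy copy of $\zeta$.

The four-sign factor is a function on $\Lambda'\mathbf R$, so Lemma 6 supplies an $h$ for which the distribution factorizes according to $G$. The marginal on $\mathbf V$ omits $\alpha$, so its variables are independent. The marginal on $\Lambda\Lambda'$ omits $\beta$, so the pairs $(s,s')$ are independent. We thus have a model of $\Sigma_3$.

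The variables of $\sigma$ hold four signs, whose density is one plus a nonzero multiple of their product. Each end holds at least one of them, so $\sigma$ fails.

*Case 3: Case 1 does not apply, and an end, say $i=s\in\Lambda$, has $s'\in\mathbf K$.* Take a shortest path from $s$ to $j$ in $G$ that avoids $\mathbf K$. Its second vertex is some $t\in\Lambda$. Either $j=t$, or its third vertex is $t'$. In $E_{st}$, given $s'$, the sign $s$ is attached to the other variables only through the chain $(s,t,t')$. So $E_{st}$ refutes $\sigma$ if $j$ is $t$ or $t'$.

For any other $j$ we modify $E_{st}$. If $j=h$, append to $h$ a noisy copy $\zeta$ of $t'$. If $j\ne h$, append signs $\zeta,\alpha,\beta$ to $j,p,r$, with conditional density $1+\frac12t'\zeta\alpha\beta$, and enlarge $h$ by Lemma 6.

In both situations the distribution still factorizes according to $G$. The marginals on $\mathbf V$ and $\Lambda\Lambda'$ acquire at most some independent uniform signs. So it is still a model of $\Sigma_3$.

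Condition on $\mathbf K$ and on all components of $j$ except $\zeta$. Then $(s,t,t',\zeta)$ is a positive Markov chain of signs with nonsingular transition matrices, so $s$ and $\zeta$ are dependent. If $\sigma$ held, they would be independent. Hence $\sigma$ fails.

This proves that $\Sigma_3$ is a table. The only statements in it that involve all the variables are separations of $G$, since the others omit $h$. Its Markov network is therefore $G$. $\square$
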